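\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Momentum accelerates matrix splitting iterations for symmetric positive definite absolute value equations: the sharp exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GRMS method of Li, Chen and Han adds momentum to relaxation-based matrix splitting. We determine what this momentum gains on absolute value equations $Ax-|x|=b$ with $A$ symmetric positive definite and $\|A^{-1}\|\le\nu<1$. With constant parameters that may depend on $A$ but not on $b$, the best worst-case global convergence factor is $1-\Theta((1-\nu)^{3/4})$. Without momentum it is $1-\Theta(1-\nu)$. The upper bound holds in every dimension, and the lower bound holds for all parameter choices on a scalar equation. For generalized equations $Ax-B|x|=b$ with $A$ symmetric, $B$ diagonal and $A-|B|$ positive definite, we locate up to a constant factor the least damping that makes the small-step heavy-ball iteration globally convergent. For large condition number $\kappa$, its optimal worst-case complexity is of order $\kappa^{3/4}$. This lies strictly between the order $\kappa^{1/2}$ for linear systems and the order $\kappa$ for general smooth strongly convex functions. The upper bound also covers $\ell_2$-regularized logistic, Huber and squared hinge losses.
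\end{abstract}

\noindent\textbf{Keywords:} Generalized absolute value equations, Matrix splitting, Momentum acceleration, Heavy-ball method, Optimal convergence factor

\section{Introduction}\label{sec:intro}
This paper concerns the system of generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
F(x):=Ax-B|x|-b=0,
\end{equation}
with $A,B\in\R^{n\times n}$ and $b\in\R^n$. The case $B=I$ is the system of absolute value equations (AVEs)
\begin{equation}\label{eq:ave}
Ax-|x|-b=0 .
\end{equation}
These systems go back to Rohn \cite{rohn2004} and are NP-hard in general \cite{mang2007}; see \cite{survey} for a survey. If $\|A^{-1}B\|\le\nu<1$, the solution is unique, and the Picard iteration $x^{(k+1)}=A^{-1}(B|x^{(k)}|+b)$ \cite{rohf2014} reduces the error by the factor $\nu$ at each step. Many schemes have been designed to do better. Among them are the SOR-like \cite{kema2017}, new SOR-like (NSOR) \cite{doss2020}, modified generalized SOR-like (MGSOR) \cite{zhzl2023}, relaxation-based matrix splitting (RMS) \cite{soso2023} and momentum acceleration-based matrix splitting (MAMS) \cite{zzll2023} iterations. Li, Chen and Han \cite{lch} brought them together in the following generalized RMS (GRMS) method.

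\begin{algorithm}[\cite{lch}]
Let $A=M-N$, let $M,Q,Q_1$ be nonsingular, and let $H\in\R^{n\times n}$ and $\theta>0$. Starting from $x^{(0)},y^{(0)}\in\R^n$, set
\begin{equation}\label{eq:grms}
\begin{cases}
x^{(k+1)}=M^{-1}\big(Nx^{(k)}+BQy^{(k)}+b\big),\\
y^{(k+1)}=y^{(k)}+\theta Q_1^{-1}\big(|x^{(k+1)}|-Qy^{(k)}\big)+Q_1^{-1}H\big(x^{(k+1)}-x^{(k)}\big).
\end{cases}
\end{equation}
\end{algorithm}

The term with $H$ is the momentum, and RMS and MGSOR have $H=0$. The convergence and comparison theorems of \cite{lch} bound the rate by the spectral radius of a nonnegative $2\times2$ matrix. Whenever that bound proves convergence, it is at least $\|A^{-1}B\|$ (Remark~\ref{rem:T}). It therefore leaves open whether momentum accelerates the iteration, and by how much.

Suppose that $A$ is symmetric, $B$ is diagonal and $A-|B|$ is positive definite. Then $F$ is the gradient of a strongly convex function, with condition number $\kappa$, say. The basic momentum iteration is then Polyak's heavy-ball method, for which the known results point in opposite directions.
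\begin{enumerate}
\item[(i)] For linear systems it lowers the number of steps per digit from order $\kappa$ to order $\kappa^{1/2}$ \cite{polyak}. This persists locally for twice differentiable functions \cite{polyak}, and under additional conditions along the trajectory \cite{wang}.
\item[(ii)] Globally, Polyak's parameters can produce cycles \cite{lrp}. Goujaud, Taylor and Dieuleveut \cite{gtd} proved that no constant parameters improve the order $\kappa$ on the class of smooth strongly convex functions. This remains true in dimension one \cite{fhda,liu}. In higher dimensions the optimal factor is $1-8/\kappa$ to first order \cite{hernanz}.
\end{enumerate}

We show that absolute value equations follow neither law. Throughout, parameters are constant and independent of $b$, and convergence is required from all initial vectors unless stated otherwise.
\begin{enumerate}
\item[(a)] For AVEs \eqref{eq:ave} with $A$ symmetric positive definite and $\|A^{-1}\|\le\nu$, the optimally tuned GRMS method needs order $(1-\nu)^{-3/4}$ steps per digit in the worst case over all $n$ and $A$. NSOR attains this order, while RMS and MGSOR need order $(1-\nu)^{-1}$ (Theorem~\ref{thm:compare}).
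\item[(b)] Let $A$ be symmetric and $B$ diagonal, with $\mu I\preceq A-|B|$, $A+|B|\preceq LI$ and $|B|\preceq\ell I$, where $\mu>0$ and $0<\ell\le L$. Put $\kappa=L/\mu$ and $\chi=\ell/\mu$. For $\kappa\ge64$, the optimal worst-case order of the heavy-ball method on this class is $\kappa^{1/2}+\kappa^{1/4}\chi^{1/2}$ (Theorem~\ref{thm:hb}). For $\ell=L$ this is $\kappa^{3/4}$. A matrix-valued momentum, as allowed in \eqref{eq:grms}, gives order $\kappa^{1/2}+\chi^{3/4}$ without any linear solve (Corollary~\ref{cor:matrix}).
\item[(c)] The upper bound $\kappa^{3/4}$ also holds for $\ell_2$-regularized sums of logistic, Huber or squared hinge losses of linear forms, in every dimension (Corollary~\ref{cor:glm}).
\end{enumerate}
These results measure the power of the GRMS and heavy-ball iterations. Nesterov's method \cite{nesterov} attains order $\kappa^{1/2}$ on the same problems, but it also uses the previous value of $|x|$ and is not a GRMS method.

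The exponent has a simple source. The heavy-ball method is a damped St\"ormer--Verlet scheme \cite{hlw}, and its discrete energy balance is exact unless a component of the iterate changes sign. Between two sign changes, the velocity of that component must reverse. Hence the total energy error is controlled by the acceleration, which is small for small steps. Resonant orbits show that an error of this size can really accumulate.

Section~\ref{sec:method} puts the GRMS method in two-step form. Section~\ref{sec:conv} proves the accelerated rates. Section~\ref{sec:compar} proves the lower bounds and the comparison theorems. Section~\ref{sec:examples} gives examples in closed form, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} $\|\cdot\|$ is the $2$-norm, and $|\cdot|$ acts entrywise. For symmetric matrices, $U\preceq V$ means that $V-U$ is positive semidefinite, and $\|x\|_U^2=x^\top Ux$. The letters $c$ and $C$, with or without subscripts or primes, denote positive absolute constants. The constants implied by $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ are also absolute.

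\section{The GRMS iterative method in two-step form}\label{sec:method}
Take $Q=Q_1=I$ and $\theta=1$ in \eqref{eq:grms}. Eliminating $y^{(k)}$ and writing $G=BH$, we get
\begin{equation}\label{eq:two}
M\big(x^{(k+1)}-x^{(k)}\big)=G\big(x^{(k)}-x^{(k-1)}\big)-F(x^{(k)}),\qquad k\ge1 .
\end{equation}
If $B$ is nonsingular, every $G$ and every pair $x^{(0)},x^{(1)}$ arise in this way. If $B$ is singular, we take \eqref{eq:two}, with arbitrary $G$, as the definition of the iteration. The following cases will be used.

\begin{enumerate}
\item[(i)] If $G$ is a multiple of $I$, then \eqref{eq:two} is the MAMS iteration.

\item[(ii)] If $M=P/\alpha$ and $G=\beta M$, we obtain the preconditioned heavy-ball iteration
\begin{equation}\label{eq:hb}
x^{(k+1)}=x^{(k)}-\alpha P^{-1}F(x^{(k)})+\beta\big(x^{(k)}-x^{(k-1)}\big).
\end{equation}
For $\beta>-1$ we describe it by the step $h$ and the damping $\gamma$, defined by
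\begin{equation}\label{eq:hg}
h=\frac{2\alpha}{1+\beta},\quad \gamma=\frac{2(1-\beta)}{1+\beta},
\qquad\text{that is,}\qquad
\alpha=\frac{2h}{2+\gamma},\quad\beta=\frac{2-\gamma}{2+\gamma}.
\end{equation}
In these terms \eqref{eq:hb} reads
\begin{equation}\label{eq:verlet}
x^{(k+1)}-2x^{(k)}+x^{(k-1)}+\tfrac{\gamma}{2}\big(x^{(k+1)}-x^{(k-1)}\big)+hP^{-1}F(x^{(k)})=0 .
\end{equation}

\item[(iii)] The NSOR iteration for AVEs \eqref{eq:ave} is
\[
x^{(k+1)}=x^{(k)}+\omega_{\rm NSOR}A^{-1}\big(b-Ax^{(k)}+y^{(k)}\big),\qquad
y^{(k+1)}=y^{(k)}-\frac{\omega_{\rm NSOR}}{\sigma_{\rm NSOR}}F(x^{(k+1)}).
\]
Subtracting two consecutive $x$-updates gives \eqref{eq:hb} with $P=A$, $\beta=1-\omega_{\rm NSOR}$ and $\alpha=\omega_{\rm NSOR}^2/\sigma_{\rm NSOR}$. All $\alpha>0$ and $\beta<1$ occur.

\item[(iv)] If $n=1$ and $B\ne0$, then \emph{every} GRMS iteration has the form \eqref{eq:hb}. Indeed, the first line of \eqref{eq:grms} gives $BQy^{(k)}=M(x^{(k+1)}-x^{(k)})+Ax^{(k)}-b$. Substituting this in the second line gives \eqref{eq:hb} with $P=1$ and
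\begin{equation}\label{eq:scalarpar}
\alpha=\frac tM,\qquad \beta=\frac{(1-t)N+BQH/Q_1}{M},\qquad\text{where } t=\frac{\theta Q}{Q_1}.
\end{equation}
Choosing $y^{(0)}$ is equivalent to choosing $x^{(1)}$.
\end{enumerate}

Fix $A$, $B$ and the parameters, and assume that \eqref{eq:gave} has a unique solution $x^*$ for each $b$. The \emph{global convergence factor} $\varrho$ is the infimum of all $r>0$ with the following property: for each $b$ there is a number $D$ such that
\[
\|x^{(k)}-x^*\|\le Dr^k\big(\|x^{(0)}-x^*\|+\|x^{(1)}-x^*\|\big)
\]
for all initial vectors and all $k$. By the order of the number of steps per digit we mean the order of $1/(1-\varrho)$.

\section{Convergence analysis}\label{sec:conv}
The proof applies to a wider class of maps, which we need for singular $B$ and for Corollary~\ref{cor:glm}. Let $F=\nabla f$, where
\begin{equation}\label{eq:f}
f(x)=\tfrac12x^\top Ax-b^\top x+\sum_{i=1}^m\phi_i(w_i^\top x).
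\end{equation}
Here $A$ is symmetric, and each $\phi_i'$ is an indefinite integral of a function $\phi_i''$ whose total variation on $\R$ is at most $2r_i$. Put $R=\sum_i r_iw_iw_i^\top$. We assume that there are symmetric positive definite matrices $J_-$ and $J_+$ with
\begin{equation}\label{eq:J}
\|x-z\|_{J_-}^2\le\big(F(x)-F(z)\big)^\top(x-z)\le\|x-z\|_{J_+}^2\qquad\text{for all }x,z .
\end{equation}
Then $f$ is strongly convex, so $F$ has a unique zero $x^*$.

GAVEs \eqref{eq:gave} with $A$ symmetric, $B$ diagonal and $A-|B|$ positive definite are of this form. The $w_i$ are the unit vectors, $\phi_i(t)=-B_{ii}t|t|/2$, and
\[
R=|B|,\qquad J_\pm=A\pm|B| .
\]

\begin{theorem}\label{thm:main}
Let $F=\nabla f$ satisfy \eqref{eq:f} and \eqref{eq:J}. Let $M$ and $G\succeq0$ be symmetric, and put $E=(M+G)/2$ and $\Gamma=M-G$. Suppose that there are $\tau\in(0,1]$ and $\eta,\delta\in(0,\frac14]$ such that
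\begin{gather}
J_+\preceq E,\qquad R\preceq\tau\eta E,\qquad \tau R\preceq\Gamma,\qquad \eta J_+\preceq\Gamma,\label{eq:c1}\\
\delta E\preceq\Gamma,\qquad \delta\Gamma\preceq J_- .\label{eq:c2}
\end{gather}
Then, for all $x^{(0)},x^{(1)}$, the iterates of \eqref{eq:two} satisfy
\begin{equation}\label{eq:rate}
\cE_k\le18\Big(1+\frac{\delta}{18}\Big)^{-k}\cE_0,
\qquad\text{where }\ \cE_k=f(x^{(k)})-f(x^*)+\tfrac12\|x^{(k+1)}-x^{(k)}\|_E^2 .
\end{equation}
In particular, $\varrho\le1-\delta/40$.
\end{theorem}

Energy functions with cross terms are a standard tool for momentum methods; see, e.g., \cite{gfj}. The additional ingredient here is the following lemma. It bounds the error of the trapezoidal rule by the increment of a function $S$. For GAVEs this function is $S(x,v)=\frac18\sum_i|B_{ii}|\operatorname{sgn}(x_i)v_i|v_i|$.

\begin{lemma}\label{lem:cross}
For $f$ as in \eqref{eq:f} there is a function $S$ such that, for all $x,v,v'\in\R^n$ and $\tau\in(0,1]$,
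\begin{align}
|S(x,v)|&\le\tfrac18\|v\|_R^2,\label{eq:S1}\\
f(x+v)-f(x)-\tfrac12\big(F(x)+F(x+v)\big)^\top v&\le S(x+v,v)-S(x,v),\label{eq:S2}\\
|S(x,v')-S(x,v)|&\le\frac{\tau}{8}\Big\|\frac{v+v'}2\Big\|_R^2+\frac1{8\tau}\|v'-v\|_R^2 .\label{eq:S3}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi_i(t)$ be the total variation of $\phi_i''$ on $(-\infty,t]$, minus $r_i$. Then $\psi_i$ is nondecreasing and $|\psi_i|\le r_i$. Define
\[
S(x,v)=\frac18\sum_i\psi_i(w_i^\top x)\,(w_i^\top v)\,|w_i^\top v| .
\]
This gives \eqref{eq:S1}.

The quadratic part of $f$ contributes zero to the left side of \eqref{eq:S2}. For the other terms, integration by parts gives
\[
\phi_i(t)-\phi_i(s)-\tfrac12\big(\phi_i'(s)+\phi_i'(t)\big)(t-s)=\int_s^t\Big(\frac{s+t}2-\xi\Big)\phi_i''(\xi)\,d\xi .
\]
The integral does not change if a constant is subtracted from $\phi_i''$. Between $s$ and $t$, the function $\phi_i''$ stays within $\frac12|\psi_i(t)-\psi_i(s)|$ of a constant. Hence the integral is at most
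\[
\tfrac18|\psi_i(t)-\psi_i(s)|(t-s)^2=\tfrac18\big(\psi_i(t)-\psi_i(s)\big)(t-s)|t-s| .
\]
Summing over $i$ proves \eqref{eq:S2}.

Finally, for real $z,z'$ put $u=(z+z')/2$ and $d=z'-z$. Then
\[
\big|z'|z'|-z|z|\big|\le(|z|+|z'|)\,|d|=\max\{2|u||d|,\,d^2\}\le\tau u^2+d^2/\tau .
\]
Taking $z=w_i^\top v$ and $z'=w_i^\top v'$ and summing with the weights $r_i/8$ proves \eqref{eq:S3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\delta J_+\preceq\delta E\preceq\Gamma$, we may replace $\eta$ by $\max\{\eta,\delta\}$ and assume $\delta\le\eta$. Since $G\succeq0$, we have $0\prec\Gamma\preceq M\preceq2E$. Write
\[
e_k=x^{(k)}-x^*,\quad v_k=x^{(k+1)}-x^{(k)},\quad g_k=F(x^{(k)}),\quad f_k=f(x^{(k)})-f(x^*).
\]
For a fixed $k\ge1$ put $u=(v_k+v_{k-1})/2$ and $d=v_k-v_{k-1}$. Then \eqref{eq:two} becomes
\begin{equation}\label{eq:osc}
Ed+\Gamma u+g_k=0 .
\end{equation}
We shall use the identity $\frac12\|v_k\|_U^2+\frac12\|v_{k-1}\|_U^2=\|u\|_U^2+\frac14\|d\|_U^2$. Define
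\begin{align*}
X_k&=\cE_k+\tfrac12g_k^\top v_k-S(x^{(k)},v_k),\\
Y_k&=g_k^\top v_k+\tfrac12\|v_k\|_\Gamma^2+\tfrac12\|v_k\|_{J_+}^2,\\
Z_k&=e_k^\top Mv_k+\tfrac12\|v_k\|_E^2+\tfrac12\|e_k\|_\Gamma^2 .
\end{align*}
We estimate the three increments in turn.

The inner product of \eqref{eq:osc} with $u$ gives $\frac12\|v_k\|_E^2-\frac12\|v_{k-1}\|_E^2=-\|u\|_\Gamma^2-g_k^\top u$. By Lemma~\ref{lem:cross} and \eqref{eq:c1},
\begin{align}
X_k-X_{k-1}&=-\|u\|_\Gamma^2+\big[f_k-f_{k-1}-\tfrac12(g_k+g_{k-1})^\top v_{k-1}\big]-S(x^{(k)},v_k)+S(x^{(k-1)},v_{k-1})\notag\\
&\le-\|u\|_\Gamma^2+S(x^{(k)},v_{k-1})-S(x^{(k)},v_k)\notag\\
&\le-\tfrac78\|u\|_\Gamma^2+\tfrac{\eta}8\|d\|_E^2 .\label{eq:dX}
\end{align}
The inner product of \eqref{eq:osc} with $d$ gives $g_k^\top d+\frac12\|v_k\|_\Gamma^2-\frac12\|v_{k-1}\|_\Gamma^2=-\|d\|_E^2$. By \eqref{eq:J} and $J_+\preceq E$,
\begin{align}
Y_k-Y_{k-1}&=-\|d\|_E^2+(g_k-g_{k-1})^\top v_{k-1}+\tfrac12\|v_k\|_{J_+}^2-\tfrac12\|v_{k-1}\|_{J_+}^2\notag\\
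&\le-\|d\|_E^2+\|u\|_{J_+}^2+\tfrac14\|d\|_{J_+}^2\le\|u\|_{J_+}^2-\tfrac34\|d\|_E^2 .\label{eq:dY}
\end{align}
Substituting $e_{k-1}=e_k-v_{k-1}$ gives $Z_{k-1}=e_k^\top Gv_{k-1}-\frac12\|v_{k-1}\|_E^2+\frac12\|e_k\|_\Gamma^2$. We have $Mv_k-Gv_{k-1}=-g_k$, and $e_k^\top g_k\ge f_k$ by convexity. Hence
\begin{equation}\label{eq:dZ}
Z_k-Z_{k-1}\le\|u\|_E^2+\tfrac14\|d\|_E^2-f_k .
\end{equation}

Let $V_k=X_k+\frac\eta4Y_k+\frac\delta8Z_k$. From \eqref{eq:dX}--\eqref{eq:dZ}, together with $\eta J_+\preceq\Gamma$, $\delta E\preceq\Gamma$ and $\delta\le\eta$, we obtain
\begin{align}
V_k-V_{k-1}&\le-\tfrac58\|u\|_\Gamma^2-\tfrac\eta{16}\|d\|_E^2+\tfrac\delta8\big(\|u\|_E^2+\tfrac14\|d\|_E^2-f_k\big)\notag\\
&\le-\tfrac\delta8\big(\|u\|_E^2+\tfrac14\|d\|_E^2+f_k\big)\le-\tfrac\delta8\,\cE_k .\label{eq:dV}
\end{align}

It remains to compare $V_k$ with $\cE_k$ for $k\ge0$. By \eqref{eq:J} and $J_+\preceq E$,
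\[
f(x^*)\le f(x^{(k)}-E^{-1}g_k)\le f(x^{(k)})-\tfrac12\|g_k\|_{E^{-1}}^2 .
\]
Thus $\|g_k\|_{E^{-1}}^2\le2f_k$, and so $|g_k^\top v_k|\le\cE_k$. By \eqref{eq:c2} and \eqref{eq:J},
\[
\delta^2\|e_k\|_E^2\le\delta\|e_k\|_\Gamma^2\le\|e_k\|_{J_-}^2\le2f_k,
\]
and so $\delta|e_k^\top Mv_k|\le2\delta\|e_k\|_E\|v_k\|_E\le2\cE_k$. Therefore the terms of $V_k-\cE_k$ that may be negative satisfy
\[
\big(\tfrac12+\tfrac\eta4\big)|g_k^\top v_k|\le\tfrac9{16}\cE_k,\qquad
|S(x^{(k)},v_k)|\le\tfrac1{16}\cE_k,\qquad
\tfrac\delta8|e_k^\top Mv_k|\le\tfrac14\cE_k .
\]
The remaining terms are nonnegative and satisfy
\[
\tfrac\eta8\|v_k\|_{\Gamma+J_+}^2\le\tfrac3{16}\cE_k,\qquad
\tfrac\delta{16}\big(\|v_k\|_E^2+\|e_k\|_\Gamma^2\big)\le\tfrac18\cE_k .
\]
Hence $\frac18\cE_k\le V_k\le\frac{35}{16}\cE_k$. With \eqref{eq:dV} this gives $(1+\frac{2\delta}{35})V_k\le V_{k-1}$, and \eqref{eq:rate} follows. Finally, $\|e_k\|_{J_-}^2\le2\cE_k$ and $2\cE_0\le\|e_0\|_{J_+}^2+\|e_1-e_0\|_E^2$. So $\varrho\le(1+\delta/18)^{-1/2}\le1-\delta/40$.
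\end{proof}

We now apply Theorem~\ref{thm:main} to the iterations of Section~\ref{sec:method}. From here on $0<\mu\le L$ and $0<\ell\le L$, and we write $\kappa=L/\mu$ and $\chi=\ell/\mu$.

\begin{corollary}\label{cor:hb}
Let $F=\nabla f$ satisfy \eqref{eq:f} and \eqref{eq:J}. Let $P$ be symmetric positive definite, with $\mu P\preceq J_-$, $J_+\preceq LP$ and $R\preceq\ell P$. If
\begin{equation}\label{eq:thr}
0<hL\le\tfrac1{16}\qquad\text{and}\qquad h\ell\sqrt{hL}\le\gamma\le2,
\end{equation}
then the heavy-ball iteration \eqref{eq:hb} has $\varrho\le1-\frac1{40}\min\{\gamma,h\mu/\gamma\}$. In particular, the choice $h=\min\{1/(16L),\,1/(\ell\sqrt\kappa)\}$, $\gamma=\sqrt{h\mu}$ gives
\begin{equation}\label{eq:hbrate}
\varrho\le1-\tfrac1{40}\min\big\{\tfrac14\kappa^{-1/2},\ \kappa^{-1/4}\chi^{-1/2}\big\}.
\end{equation}
\end{corollary}

\begin{proof}
Here $E=P/h$, $\Gamma=\gamma E$ and $G\succeq0$. Take
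\[
\tau=\sqrt{hL},\qquad \eta=h\ell/\tau\le\tau\le\tfrac14,\qquad \delta=\min\{\gamma,h\mu/\gamma\}\le\sqrt{h\mu}\le\tfrac14 .
\]
Then $R\preceq\tau\eta E$, and both $\tau R$ and $\eta J_+$ are at most $h\ell\sqrt{hL}\,E\preceq\Gamma$. The other conditions in \eqref{eq:c1} and \eqref{eq:c2} are immediate. For $\gamma=\sqrt{h\mu}$, the lower bound on $\gamma$ in \eqref{eq:thr} is equivalent to $h\ell\sqrt\kappa\le1$.
\end{proof}

\begin{remark}
For the linear equation $\mu x=b$ with $P=1$ and $0<\gamma\le2$, the same iteration has $1-\varrho\le\min\{\gamma,2h\mu/\gamma\}$. This follows from $\beta\le\varrho^2$ and Lemma~\ref{lem:local} below. So under \eqref{eq:thr} the absolute value costs only a constant factor in speed. Theorem~\ref{thm:hb} shows that the lower bound on $\gamma$ is necessary up to a constant.
\end{remark}

The next corollary accelerates the Picard iteration. It allows $B$ to be singular and nondiagonal.

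\begin{corollary}\label{cor:picard}
Let $A$ be nonsingular, and let $A^{-1}B$ be symmetric positive semidefinite with $\|A^{-1}B\|\le\nu<1$. Apply \eqref{eq:hb} to GAVEs \eqref{eq:gave} with $P=A$, $h=\min\{1/32,\sqrt{(1-\nu)/2}\}$ and $\gamma=\sqrt{h(1-\nu)}$. Restrict $x^{(0)},x^{(1)}$ to $A^{-1}b+\operatorname{range}(A^{-1}B)$, which is $\R^n$ if $B$ is nonsingular. Then
\[
\varrho\le1-\frac{(1-\nu)^{3/4}}{227}.
\]
\end{corollary}

\begin{proof}
Let $W=(A^{-1}B)^{1/2}$ and write $x^{(k)}=A^{-1}b+Wz^{(k)}$ with $z^{(k)}\in\operatorname{range}W$. The vectors $z^{(k)}$ satisfy \eqref{eq:hb} with $P=I$ for the map $z\mapsto z-W|A^{-1}b+Wz|$, whose zero lies in $\operatorname{range}W$. This map is the gradient of a function of the form \eqref{eq:f}, where the $w_i$ are the columns of $W$ and $r_i=1$. So $R=W^2$, and we may take $J_\pm=I\pm W^2$. Apply \eqref{eq:hbrate} with $\mu=1-\nu$, $L=2$ and $\ell=1$, and note that $160\sqrt2<227$.
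\end{proof}

Let $\mathcal C(\mu,L,\ell)$ be the class of GAVEs \eqref{eq:gave}, of any order $n$, with $A$ symmetric, $B$ diagonal and
\[
\mu I\preceq A-|B|,\qquad A+|B|\preceq LI,\qquad |B|\preceq\ell I .
\]
On this class a matrix-valued momentum improves \eqref{eq:hbrate}, while $M$ remains a multiple of $I$.

\begin{corollary}\label{cor:matrix}
For an equation in $\mathcal C(\mu,L,\ell)$, put $\alpha=\min\{1/(16L),\,\frac12\mu^{1/2}\ell^{-3/2}\}$, $\zeta=\sqrt{\alpha\mu}$ and
\[
M=I/\alpha,\qquad G=(1-\zeta)M-\tfrac14(A-|B|).
\]
Then \eqref{eq:two} has $\varrho\le1-\frac1{80}\min\{\frac14\kappa^{-1/2},\,2^{-1/2}\chi^{-3/4}\}$.
\end{corollary}

\begin{proof}
We have $\Gamma=\zeta M+\frac14J_-\preceq M$. Hence $G\succeq0$ and $J_+\preceq M/2\preceq E\preceq M$. Take $\eta=\sqrt{\alpha\ell}\le\frac14$, $\tau=2\eta$ and $\delta=\zeta/2$. The choice of $\alpha$ gives $2\eta^3\le\zeta$. Since $R\preceq\eta^2M$ and $J_+=J_-+2R$,
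\[
R\preceq\tau\eta E,\qquad \tau R\preceq\zeta M\preceq\Gamma,\qquad \eta J_+\preceq\tfrac14J_-+2\eta^3M\preceq\Gamma .
\]
Also $\delta E\preceq\Gamma$ and $\delta\Gamma=\frac\mu2I+\frac\zeta8J_-\preceq J_-$. Theorem~\ref{thm:main} gives $\varrho\le1-\zeta/80$.
\end{proof}

\begin{corollary}\label{cor:glm}
Let $f(x)=\frac\mu2\|x\|^2-b^\top x+\sum_i\phi_i(w_i^\top x)$. Suppose that each $\phi_i'$ is an indefinite integral of a monotone or unimodal function $\phi_i''$ with $0\le\phi_i''\le\lambda_i$. Put $L=\mu+\|\sum_i\lambda_iw_iw_i^\top\|$. Then the heavy-ball method with $P=I$, $hL=\min\{\frac1{16},\kappa^{-1/2}\}$ and $\gamma=\sqrt{h\mu}$ has $\varrho\le1-\kappa^{-3/4}/160$.
\end{corollary}

\begin{proof}
The total variation of $\phi_i''$ is at most $2\lambda_i$. So \eqref{eq:hbrate} applies with $\ell=L$.
\end{proof}

\begin{remark}
The logistic, Huber and squared hinge losses satisfy the hypothesis of Corollary~\ref{cor:glm}. There is no conflict with \cite{gtd,fhda,liu,hernanz}, because the class studied there puts no bound on the variation of the Hessian.
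\end{remark}

\section{Comparison theorems}\label{sec:compar}
In this section we compare the convergence factors themselves. This requires lower bounds, which come from two lemmas on scalar equations. The \emph{slopes} of a scalar equation \eqref{eq:gave} are $A-B$, valid for $x>0$, and $A+B$, valid for $x<0$.

\begin{lemma}\label{lem:local}
Apply \eqref{eq:hb} with $P=1$ and real $\alpha,\beta$ to a scalar equation with positive slopes. Suppose that $\varrho\le1-\delta$ with $\delta>0$. Then $|\beta|<1$, and each slope $s$ satisfies
\[
\delta^2\le\alpha s\le hs<4,\qquad 0<\frac{\gamma}{hs}=\frac{1-\beta}{\alpha s}\le\frac2\delta-1 .
\]
\end{lemma}

\begin{proof}
Choose $b$ so that $x^*\ne0$ lies on the side with slope $s$. By the definition of $\varrho$, orbits that start close enough to $x^*$ stay on that side. Hence the roots $z_1,z_2$ of $z^2-(1+\beta-\alpha s)z+\beta$ have modulus at most $1-\delta$. The claims now follow from $\beta=z_1z_2$ and
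\[
\alpha s=(1-z_1)(1-z_2),\quad 2(1+\beta)-\alpha s=(1+z_1)(1+z_2),\quad
\frac{1-\beta}{\alpha s}=\frac1{1-z_1}+\frac1{1-z_2}-1. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cycle}
There is $c_1>0$ with the following property. If $0<a\le4$, $0\le\gamma\le c_1a^{3/2}$ and $0\le\varepsilon\le c_1a^2$, then the recurrence
\begin{equation}\label{eq:bounce}
x_{k+1}-2x_k+x_{k-1}+\tfrac\gamma2(x_{k+1}-x_{k-1})+\varepsilon\max\{x_k,0\}+a\min\{x_k,0\}=-1
\end{equation}
has a nonconstant periodic solution.
\end{lemma}

\begin{proof}
Write $a=4\sin^2(\omega/2)$ with $0<\omega\le\pi$. Divide a period $p+q$ into a block $I_+$ of $p$ consecutive indices and a block $I_-$ of $q$ consecutive indices. On $(p+q)$-periodic sequences define
\[
(\cL x)_k=x_{k+1}-2x_k+x_{k-1}+a\,1_{I_-}(k)\,x_k,\qquad
(\mathcal Dx)_k=\tfrac\gamma2(x_{k+1}-x_{k-1})+\varepsilon\,1_{I_+}(k)\,x_k .
\]
It suffices to find $p$, $q$ and a solution of $(\cL+\mathcal D)x=-1$ that is positive on $I_+$ and negative on $I_-$.

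\emph{Step 1: the unperturbed problem.} Assume $\omega<\pi$ and $\varphi:=q\omega/2<\pi$. Put
\[
\sigma=-\cot\varphi\cot\frac\omega2-\frac4{ap}.
\]
Let $j$ be the signed distance from the centre of a block, and set
\[
\bar x=-\frac1a-\frac{p\cos j\omega}{4\sin\varphi\sin(\omega/2)}\quad\text{on }I_-,\qquad
\bar x=\frac{p(1+\sigma)}4+\frac{(p-1)^2-4j^2}{8}\quad\text{on }I_+ .
\]
Each formula satisfies the recurrence $\cL\bar x=-1$ of its own block. The first equals $-p(1-\sigma)/4$ at $|j|=(q-1)/2$ and $p(1+\sigma)/4$ at $|j|=(q+1)/2$. The second takes the same two values at $|j|=(p+1)/2$ and $|j|=(p-1)/2$, respectively. So the formulas match at both junctions, and $\cL\bar x=-1$. By monotonicity in $|j|$,
\begin{equation}\label{eq:signs}
\bar x\le-\tfrac p4(1-\sigma)\ \text{ on }I_-,\qquad \bar x\ge\tfrac p4(1+\sigma)\ \text{ on }I_+ .
\end{equation}

Let $T_s=\left(\begin{smallmatrix}2-s&-1\\1&0\end{smallmatrix}\right)$. The transfer matrix of $\cL$ over one period is $\mathcal T=T_0^pT_a^q$, and $\cL$ is invertible exactly when $I-\mathcal T$ is. From $T_0^p=I+p(T_0-I)$ we get $\operatorname{tr}\mathcal T=2\cos2\varphi-2p\tan(\omega/2)\sin2\varphi$. Since $\det\mathcal T=1$,
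\begin{equation}\label{eq:det}
\det(I-\mathcal T)=2-\operatorname{tr}\mathcal T=-4\sin^2\varphi\,\tan^2(\omega/2)\,(1+p\sigma).
\end{equation}

\emph{Step 2: small $\omega$.} Let $\varphi_0\in(\pi/2,\pi)$ satisfy $\cot\varphi_0=-\frac12$, and take $q=\lceil2\varphi_0/\omega\rceil$. As $\omega\to0$ we have $\varphi\to\varphi_0$ and $-\cot\varphi\cot(\omega/2)\sim1/\omega$. Let $p$ be the least positive integer with $\sigma\ge\frac14$. Then $p\sim4/\omega$. Passing from $p-1$ to $p$ increases $\sigma$ by $4/(ap(p-1))$, which tends to $\frac14$. So there is an absolute $\omega_0>0$ such that $\frac14\le\sigma\le\frac35$ for $\omega\le\omega_0$. After decreasing $\omega_0$ if necessary, Step 1 gives, for $\omega\le\omega_0$,
\[
p\asymp q\asymp\omega^{-1},\quad \min_k|\bar x_k|\ge\frac p{10},\quad \|\bar x\|_\infty=O(\omega^{-2}),\quad
\max_k|\bar x_{k+1}-\bar x_k|=O(\omega^{-1}),
\]
and $|\det(I-\mathcal T)|\asymp\omega$.

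We claim that $\|\cL^{-1}\|_\infty=O(\omega^{-3})$. Write $\cL x=g$ as a first-order recurrence for the state $(x_k,(x_k-x_{k-1})/\omega)$. Since $a\le\omega^2$, each step multiplies the state by a matrix $I+O(\omega)$ and adds a vector of size $O(\|g\|_\infty/\omega)$. Products of at most $p+q$ of these matrices are bounded. Over one period, starting at any index, the added terms therefore total $O(\|g\|_\infty/\omega^2)$. The periodic state is obtained by applying $(I-\mathcal T')^{-1}$ to this total, where $\mathcal T'$ is bounded and similar to $\mathcal T$. By the adjugate formula, $(I-\mathcal T')^{-1}=O(1/\omega)$. This proves the claim.

The hypotheses give $\|\mathcal D\|_\infty=O(c_1\omega^3)$ and $\|\mathcal D\bar x\|_\infty=O(c_1\omega^2)$. If $c_1$ is small enough, $\cL+\mathcal D$ is invertible, and
\[
x=\bar x-(\cL+\mathcal D)^{-1}\mathcal D\bar x
\]
solves $(\cL+\mathcal D)x=-1$ with $\|x-\bar x\|_\infty=O(c_1/\omega)<p/10$. So $x$ has the required signs.

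\emph{Step 3: $\omega_0\le\omega\le\pi$.} For $\omega<\pi$, let $q$ be an integer nearest to $\pi/\omega$. Then $|\varphi-\pi/2|\le\omega/4$, and
\[
|\cot\varphi|\cot(\omega/2)\le\tan(\omega/4)/\tan(\omega/2)\le\tfrac12 .
\]
Thus $|\sigma|<1$ for large $p$. Moreover, $1+p\sigma$ is an affine function of $p$ with constant term $1-4/a\ne0$, so it is nonzero for large $p$. By \eqref{eq:signs} and \eqref{eq:det}, $\cL$ is then invertible and $\bar x$ has the required strict signs. For $\omega=\pi$, take $q=1$ and $p=2$. Then $\det\cL=12$ and $\bar x=(-\frac34,\frac14,\frac14)$.

In each case, with $p$ and $q$ fixed, invertibility and the strict signs persist for all parameters $(a',\gamma,\varepsilon)$ in a neighbourhood of $(a,0,0)$. The interval $[\omega_0,\pi]$ is compact, so one value of $c_1$ serves all of it.
\end{proof}

\subsection{GRMS vs. RMS, MGSOR and NSOR}
The first theorem applies to all parameter choices, including those tuned to the given coefficients.

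\begin{theorem}\label{thm:lower}
Let $0<\mu<L$. On the scalar equation $\frac{L+\mu}2x-\frac{L-\mu}2|x|=b$, every GRMS iteration \eqref{eq:grms} and every iteration \eqref{eq:hb} has
\[
\varrho\ge1-C\kappa^{-3/4}.
\]
\end{theorem}

\begin{proof}
By case (iv) of Section~\ref{sec:method}, it suffices to treat \eqref{eq:hb} with $P=1$. Suppose that $\delta=1-\varrho>0$, and put $a=hL$ and $\varepsilon=h\mu=a/\kappa$. Lemma~\ref{lem:local} gives
\[
0<a<4,\qquad \delta^2\le\varepsilon,\qquad 0<\gamma\le2\varepsilon/\delta .
\]
For $b=-1/h$, the iteration \eqref{eq:verlet} is \eqref{eq:bounce}. It has no nonconstant periodic orbit, so one of the two smallness conditions of Lemma~\ref{lem:cycle} fails.

If $\gamma>c_1a^{3/2}$, then $2/\delta>c_1\kappa^{3/2}\varepsilon^{1/2}\ge c_1\kappa^{3/2}\delta$. If $\varepsilon>c_1a^2$, then $\delta^2\le\varepsilon<1/(c_1\kappa^2)$. In both cases $\delta\le\sqrt{2/c_1}\,\kappa^{-3/4}$.
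\end{proof}

For a family $\mathrm X$ of iterations for AVEs \eqref{eq:ave}, let
\[
\varrho_{\mathrm X}(\nu)=\sup_A\ \inf_{\text{parameters of X}}\ \varrho .
\]
The supremum runs over symmetric positive definite matrices $A$ of all orders with $\|A^{-1}\|\le\nu$.

\begin{theorem}\label{thm:compare}
For $0<\nu<1$,
\[
\frac{(1-\nu)^{3/4}}{227}\le1-\varrho_{\rm NSOR}(\nu)\le1-\varrho_{\rm GRMS}(\nu)\le C(1-\nu)^{3/4}.
\]
If $\mathrm X$ is RMS, MGSOR, or the family of all GRMS iterations with $H=0$, then
\[
1-\nu\le1-\varrho_{\mathrm X}(\nu)\le2(1-\nu).
\]
\end{theorem}

\begin{proof}
The first inequality follows from Corollary~\ref{cor:picard} and case (iii) of Section~\ref{sec:method}. The second holds because each NSOR iteration has the form \eqref{eq:two}. The third is Theorem~\ref{thm:lower} for $n=1$ and $A=1/\nu$, where the slopes are $\mu=(1-\nu)/\nu$ and $L=(1+\nu)/\nu$.

Each of the three momentum-free families contains the Picard iteration, so $\varrho_{\mathrm X}(\nu)\le\nu$. For the converse take the same scalar equation, let $H=0$, and suppose that $\delta=1-\varrho>0$. With $t'=A/M$, formula \eqref{eq:scalarpar} gives $\alpha=\nu tt'$ and $\beta=(1-t)(1-t')$. By Lemma~\ref{lem:local}, the real numbers $z=2/t-1$ and $z'=2/t'-1$ satisfy
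\[
\frac{z+z'}2=\frac{\nu(1-\beta)}{\alpha}>0,\qquad zz'=\frac{4\nu}h-1>\nu L-1=\nu .
\]
Hence $\nu(1-\beta)/\alpha\ge\sqrt{zz'}>\nu$. Using Lemma~\ref{lem:local} again,
\[
\frac2\delta\ge1+\frac{1-\beta}{\alpha\mu}>1+\frac1\mu=\frac1{1-\nu}. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:T}
The norm estimate in \cite[Theorem~1]{lch} cannot detect this gain. Put $\hat a=\|M^{-1}N\|$, $\hat c=\|M^{-1}BQ\|$, $\hat e=|1-\theta|+\theta\|I-Q_1^{-1}Q\|$, $\hat\alpha=\|Q_1^{-1}\|$ and $\hat\beta=\|Q_1^{-1}H\|$. The rate bound of \cite{lch} is the larger root $\lambda$ of
\[
(\lambda-\hat a)(\lambda-\hat e)=\hat c\,\big(\theta\hat\alpha\lambda+\hat\beta(\lambda+1)\big),
\]
and $\lambda\ge\max\{\hat a,\hat e\}$. If $0<\lambda<1$, the left side is at most $\lambda^2(1-\hat a)(1-\hat e)$. By two Neumann series,
\[
\lambda\ge\frac{\hat c}{1-\hat a}\cdot\frac{\theta\hat\alpha}{1-\hat e}\ge\|A^{-1}BQ\|\,\|Q^{-1}\|\ge\|A^{-1}B\| .
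\]
\end{remark}

\subsection{Matrix momentum vs. scalar momentum}
We next show that Corollary~\ref{cor:hb} is sharp, both in the damping it requires and in the rate it gives.

\begin{theorem}\label{thm:hb}
Let $\kappa\ge64$ and $0<\ell\le L$, and consider \eqref{eq:hb} with $P=I$.
\begin{enumerate}
\item[(i)] There is $c_2>0$ such that, if $0<hL\le4$ and $0\le\gamma\le c_2h\ell\sqrt{hL}$, then the iteration has an unbounded orbit on some scalar equation in $\mathcal C(\mu,L,\ell)$.
\item[(ii)] We have
\[
1-\inf_{\alpha,\beta\in\R}\ \sup_{\mathcal C(\mu,L,\ell)}\varrho\ \asymp\ \frac1{\kappa^{1/2}+\kappa^{1/4}\chi^{1/2}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We require $c_2\le\frac18$, so that $\gamma\le\frac12\sqrt{hL}\le1$. Let $p=\lceil5/\sqrt{hL}\rceil$. Then $3\le p\le7/\sqrt{hL}$. For frequencies $\pi/(2p+1)\le\omega_-\le\omega_+\le\pi/p$, define slopes $s_+$ for $x>0$ and $s_-$ for $x<0$ by
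\[
hs_\pm=2-2\sqrt{1-\gamma^2/4}\,\cos\omega_\pm ,
\]
and put $\Delta=2(\cos\omega_--\cos\omega_+)\in[0,1]$. We have
\[
\frac{hL}{64}\le\frac4{(2p+1)^2}\le hs_\pm\le\frac{\gamma^2}2+\frac{\pi^2}{p^2}\le hL,\qquad 0\le h(s_+-s_-)\le\Delta .
\]
So the equation with these slopes and $b=0$ lies in $\mathcal C(\mu,L,\ell)$ whenever $\Delta\le2h\ell$. The substitution $x^{(k)}=\beta^{k/2}\xi_k$ turns \eqref{eq:verlet} into
\begin{equation}\label{eq:LR}
\xi_{k+1}+\xi_{k-1}=\begin{cases}2\xi_k\cos\omega_+,&\xi_k\ge0,\\ 2\xi_k\cos\omega_-,&\xi_k\le0 .\end{cases}
\end{equation}
This is the area-preserving map studied by Lagarias and Rains \cite{lr}. We exhibit an expanding ray.

For $j\ge3$, the function
\[
\pi_j(\omega)=-\frac{\sin(j+1)\omega}{\sin j\omega}=-\cos\omega-\sin\omega\cot j\omega
\]
increases from $0$ to $\infty$ on $(\pi/(j+1),\pi/j)$. Given an integer $q\in[p,2p]$ and a number $r\in[1,2]$, choose $\omega_+=\pi_p^{-1}(r)$ and $\omega_-=\pi_q^{-1}(1/r)$. Let $K=p+q+1$, and set
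\[
\xi_k=\sin k\omega_+\quad(0\le k\le p+1),\qquad \xi_k=-z\sin(K-k)\omega_-\quad(p\le k\le K+1).
\]
Both formulas give $\xi_{p+1}/\xi_p=-r$, so they agree at $k=p$ and $k=p+1$ for a suitable $z>0$. The terms $\xi_1,\dots,\xi_p$ are positive, the terms $\xi_{p+1},\dots,\xi_{K-1}$ are negative, and $\xi_0=\xi_K=0$. Hence the sequence satisfies \eqref{eq:LR}, and $(\xi_K,\xi_{K+1})=\Lambda(\xi_0,\xi_1)$ with $\Lambda>0$. Along each of the two arcs, $\xi_k^2+\xi_{k+1}^2-2\xi_k\xi_{k+1}\cos\omega_\pm$ is constant. Evaluating both constants at $k=p$ gives
\[
\Lambda^2=\frac{1+r^2+2r\cos\omega_-}{1+r^2+2r\cos\omega_+}\ge1+\frac{r\Delta}{(1+r)^2}\ge1+\frac{2\Delta}9 .
\]

We now determine which $\Delta$ are available. Throughout, $\Delta\asymp(\omega_+-\omega_-)/p$.
\begin{itemize}
\item For $r=1$ we have $\omega_+=2\pi/(2p+1)$ and $\omega_-=2\pi/(2q+1)$. So $\Delta\asymp(q-p)/p^3$ for $q-p=1,\dots,p$.
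\item For $q=p$, the number $\Delta$ depends continuously on $r$ and vanishes at $r=1$. The equation $\pi_p(\omega_+)=2$ is equivalent to $\tan\big((p+\frac12)\omega_+-\pi\big)=\frac13\tan(\omega_+/2)$. By concavity of $\arctan$, it implies $(p+\frac12)\omega_+-\pi\ge\omega_+/6$. Since $\omega_-\le2\pi/(2p+1)$, all values in some interval $[0,c/p^3]$ occur.
\end{itemize}
Since $2h\ell\le98/p^2$, these two families contain a choice with $c'h\ell\le\Delta\le2h\ell$. For this choice, using $K\le23/\sqrt{hL}$ and $\log(1/\beta)\le2\gamma$,
\[
\log(\beta^K\Lambda^2)\ge\frac{\Delta}9-\frac{46\gamma}{\sqrt{hL}}\ge\Big(\frac{c'}9-46c_2\Big)h\ell>0
\]
if $c_2$ is small enough. By positive homogeneity, the orbit $x^{(k)}$ is multiplied by $\beta^{K/2}\Lambda>1$ every $K$ steps.

(ii) One direction is \eqref{eq:hbrate}. For the other, suppose that $\varrho\le1-\delta<1$ on the whole class. Lemma~\ref{lem:local}, applied to $\mu x=b$ and to $Lx=b$, gives $\kappa\delta^2\le hL<4$ and $0<\gamma/(h\mu)\le2/\delta$. By (i), $\gamma>c_2h\ell\sqrt{hL}$. Therefore
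\[
2/\delta>c_2\chi\sqrt{hL}\ge c_2\chi\kappa^{1/2}\delta .
\]
So $\delta\le\min\{2\kappa^{-1/2},\ \sqrt{2/c_2}\,\kappa^{-1/4}\chi^{-1/2}\}$.
\end{proof}

\begin{remark}
Scalar momentum thus gives the full square-root acceleration exactly when $\chi=O(\kappa^{1/2})$. The matrix momentum of Corollary~\ref{cor:matrix} gives it for $\chi=O(\kappa^{2/3})$. At $\chi=\kappa^{2/3}$ it needs order $\kappa^{1/2}$ steps per digit, whereas every scalar momentum needs order at least $\kappa^{7/12}$ in the worst case.

Both terms in Corollary~\ref{cor:matrix} are needed when $M=I/\alpha$ and $G$ is a function of $A$. To see this, take AVEs \eqref{eq:ave} with $A=\operatorname{diag}(1+\mu,L-1)$ and $L\ge\mu+2$, so that $\chi=1/\mu$. The iteration splits into two scalar iterations with the same $\alpha$. Lemma~\ref{lem:local} gives $1-\varrho\le2\kappa^{-1/2}$, and Theorem~\ref{thm:lower} gives $1-\varrho\le C\chi^{-3/4}$.
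\end{remark}

\section{Examples}\label{sec:examples}
The following examples can be checked by hand. The first two illustrate the obstructions of Section~\ref{sec:compar}.

\begin{example}
Consider $13x-12|x|=-2953$, with slopes $1$ and $25$. Polyak's parameters for these slopes are $\alpha=\frac19$ and $\beta=\frac49$, and they give the local factor $\frac23$. The iteration is
\[
9x^{(k+1)}=12|x^{(k)}|-4x^{(k-1)}-2953 ,
\]
and it has the cycle $-361,\ 143,\ 23$. The example of \cite{lrp} has the same slopes and two kinks. Here one absolute value suffices.
\end{example}

\begin{example}
Consider $2.0016x+0.56|x|=0$ with $\alpha=1$ and $\beta=0.9216$. On each of the two linear pieces, the iteration matrix has spectral radius $0.96$. Nevertheless the orbit
\[
0,\quad 1,\quad -0.64,\quad -1.2288,\quad 0,\quad 1.13246208,\quad\dots
\]
grows by the factor $1.13246208$ every four steps. As in the proof of Theorem~\ref{thm:hb}, one zero crossing falls on an iterate and the other falls between two iterates.
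\end{example}

\begin{example}
In AVEs \eqref{eq:ave}, let $A$ be the multiple of $\operatorname{tridiag}(-1,2,-1)\in\R^{n\times n}$ whose smallest eigenvalue is $1+n^{-4}$. Then $\mu=n^{-4}$, $L\asymp n^2$ and $\ell=1$, so $\kappa\asymp n^6$ and $\chi=n^4$. With $M$ a multiple of $I$ and $G=0$, the best iteration \eqref{eq:two} needs order $n^6$ steps per digit. Corollary~\ref{cor:hb} guarantees $O(n^{7/2})$, and Corollary~\ref{cor:matrix} guarantees $O(n^3)$. In all three cases a step costs $O(n)$ operations.
\end{example}

\section{Conclusions}\label{sec:concl}
For AVEs with $A$ symmetric positive definite and $\|A^{-1}\|<1$, the momentum in the GRMS method gives a global acceleration in every dimension, and its worst-case exponent is exactly $3/4$. Relaxation without momentum does not improve the worst-case order of the Picard iteration. The same exponent governs the heavy-ball method on GAVEs with $A$ symmetric, $B$ diagonal and $A-|B|$ positive definite.

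Two questions remain. Theorem~\ref{thm:main} needs symmetric $M$ and $G$, so it does not cover triangular splittings. Also, the lower bound for arbitrary GRMS parameters is proved on a scalar equation. We do not know whether, in each fixed dimension $n\ge2$, some equation forces the exponent $3/4$ against all dense parameter matrices.

\end{document}
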